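# Convex Hull Formulations of Optimal Size for Combined-Cycle Units over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge-based model of a combined-cycle unit enforces min-up/-down times for each turbine, and its strengthened formulation has $O(T)$ constraints over $T$ periods. We ask how large a formulation must become before it describes the convex hull. Consider a unit with a fixed number $n\ge2$ of turbines, fixed integer capacity and ramping data, piecewise linear costs with integer breakpoints, and time parameters at most $L$. We give a linear extended formulation of its convex hull with $O(TL^{n-1})$ inequalities. We then prove a matching unconditional lower bound for $T\ge CL^2$, where $C$ is an absolute constant. It holds for the standard unit with one steam turbine when all turbines share min-up and min-down times of order $L$ and every commitment can be dispatched. It requires $n\ge4$, or $n=3$ and a min-up time that exceeds the min-down time by order $L$. For $n\ge4$ with such an excess, there are time-invariant data for which the bound holds even for the projection onto total output and cost, the set used in convex hull pricing.

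*Key words:* OR in Energy, Combined-Cycle Units, Unit Commitment, Convex Hull, Extension Complexity.

## 1 Introduction

A combined-cycle unit couples several combustion turbines (CTs) to a steam turbine (ST). Its capacity, ramping limits, and generation cost depend on its *configuration*, the set of online turbines. Its min-up/-down times and start-up costs belong to the individual turbines. The configuration-based model [16] describes only the first group exactly. The edge-based model of Fan and Guan [5] describes both, as do the later node-based and hybrid models [3, 8].

For a thermal unit, the search for strong formulations has reached the convex hull. Rajan and Takriti [19] describe the min-up/-down polytope with $O(T)$ inequalities, however long the minimum times are. Identical units of this kind can be aggregated at no cost in size [14]. With ramping, convex hull formulations of polynomial size are given in [2, 9, 13].

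For combined-cycle units, Fan, Pan, and Guan [6] transfer the Rajan–Takriti inequalities to each turbine and add several families of ramping inequalities. For a fixed unit, their formulation has $O(T)$ constraints. This leaves open whether further inequalities, or other variables, could give the convex hull at a comparable size. The direct dynamic program, with one clock for each of $n$ turbines and time parameters at most $L$, has size $O(TL^n)$. We know of no smaller published convex hull formulation and of no lower bound. The lower bounds for formulations based on dynamic programming in [1, 4] concern other polytopes and do not determine the exact exponent.

Our contributions are as follows.

1. For fixed $n\ge2$, fixed integer output data, and piecewise linear costs, we formulate the convex hull of the whole model with $O(TL^{n-1})$ inequalities. Ramping and hot, warm, and cold starts are included (Theorem 1).

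2. We prove that this order is optimal for $T\ge CL^2$. The lower bound holds for $n-1$ CTs and one ST with common minimum times of order $L$, even if the CTs are aggregated. For $n=3$, the running example of [6], we need the min-up time to exceed the min-down time by order $L$ (Theorem 2).

3. For $n\ge4$ with the same excess, we give time-invariant data for which the bound holds for every exact linear formulation of outputs and cost, whatever commitment variables it uses (Theorem 3). A bound $L^{\Omega(n)}$ for semidefinite formulations and an NP-hardness result follow (Corollary 1).

Thus each additional turbine multiplies the size of the best convex hull formulation by $\Theta(L)$. The reason is that a turbine which alternates as fast as its minimum times allow stores a number, namely its phase. The configuration variables can compare any two phases. We combine this observation with the counting method that Kaibel and Weltge [12] developed for the correlation polytope [7].

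Section 2 describes the model. Section 3 gives the formulation, and Section 4 proves the lower bound. Section 5 treats outputs and prices, and Section 6 concludes.

## 2 The Edge-Based Model and Its Convex Hull

The turbines are numbered $1,\dots,n$. The state transition graph has a node set $\mathcal C$ of configurations, including $\emptyset$, and an arc set $\mathcal A$, including all self-loops. The arcs that start up and shut down turbine $i$ form the sets $\mathcal A_i^{\rm su}$ and $\mathcal A_i^{\rm sd}$. We call either event a *switch*. Turbine $i$ has min-up time $U_i\ge1$ and min-down time $D_i\ge1$. Before period 1, all turbines are offline and cold.

The binary variable $z_t^a$ indicates that arc $a$ leads into period $t$. The variable $y_t^c$ indicates configuration $c$, whose output is $p_t^c$, and $p_t=\sum_c p_t^c$. With $y_0^\emptyset=1$ and all other variables zero before period 1, the constraints for $t=1,\dots,T$ are

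$$y_{t-1}^c=\sum_{a\text{ leaves }c}z_t^a,\qquad y_t^c=\sum_{a\text{ enters }c}z_t^a, \tag{1}$$

$$\sum_{\tau=t-U_i+1}^{t}\ \sum_{a\in\mathcal A_i^{\rm su}}z_\tau^a\le\sum_{c\ni i}y_t^c,\qquad \sum_{\tau=t-D_i+1}^{t}\ \sum_{a\in\mathcal A_i^{\rm sd}}z_\tau^a\le\sum_{c\not\ni i}y_t^c, \tag{2}$$

$$\underline P_c\,y_t^c\le p_t^c\le\bar P_c\,y_t^c, \tag{3}$$

$$-\sum_a {\rm RD}^a z_t^a\le p_t-p_{t-1}\le\sum_a {\rm RU}^a z_t^a. \tag{4}$$

Here $\underline P_\emptyset=\bar P_\emptyset=0$. A *commitment* is a binary solution of (1)–(2). A *schedule* is a commitment together with outputs that satisfy (3)–(4).

A schedule pays generation costs $\phi_c(p_t)$, shut-down costs, and start-up costs. A start of turbine $i$ is hot after at most $E_i^{\rm hot}$ offline periods, otherwise warm after at most $E_i^{\rm warm}$, and otherwise cold. Here $D_i\le E_i^{\rm hot}\le E_i^{\rm warm}$, and colder starts cost at least as much as warmer ones. We let $\mathcal Q$ be the set of vectors $(z,p,\Theta)$ in which $(z,p)$ is a schedule of cost at most $\Theta$.

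All time parameters are integers at most $L$, where $L\le T$. Each $\phi_c$ is convex and piecewise linear. The output bounds, ramping limits, and breakpoints are nonnegative integers, and $W\ge1$ bounds the output. Rational data can be scaled to this form.

The *extension complexity* ${\rm xc}(X)$ of a polyhedron $X$ is the least number of inequalities in a polyhedron that maps affinely onto $X$. It does not increase when we pass to a face or an affine image. We write $[\cdot]$ for the indicator of a statement.

## 3 A Convex Hull Formulation

**Theorem 1.** *For $n\ge2$, the set ${\rm conv}(\mathcal Q)$ has an explicit linear extended formulation with $2^{O(n)}W^3\,TL^{n-1}$ variables and constraints.*

We first represent schedules as paths. We then save a factor $L$ by sharing the parts of these paths in which no turbine can switch.

### 3.1 Integer Outputs

As for thermal units [9], finitely many output levels suffice.

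**Proposition 1.** *Every schedule, together with its cost, is a convex combination of schedules with integer outputs and their costs.*

*Proof.* Draw $\theta$ uniformly from $[0,1)$ and replace every $p_t$ by $\lfloor p_t+\theta\rfloor$. This preserves integer bounds on $p_t$ and on $p_t-p_{t-1}$. It preserves expected outputs. It also preserves expected cost, because $\phi_c$ is affine between consecutive integers. □

### 3.2 The State Network

For each turbine $i$ and each $\kappa\in\{\rm hot,warm\}$, partition the integers into consecutive *blocks* of length $E_i^\kappa-D_i+1$. For $\kappa\in\{\rm on,cold\}$, use one block containing all integers.

Each turbine holds a *ticket*, consisting of a kind $\kappa$, a direction, and a time $r$. A *forward* ticket permits the next switch from $r$ to the end of the block of $r$. A *backward* ticket permits it from the beginning of that block to $r$.

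After starting in period $t$, turbine $i$ takes the ticket (on, forward, $t+U_i$). After shutting down in period $t$, it chooses one of

$$(\kappa,\text{forward},t+D_i),\ \ \kappa\in\{\rm hot,warm,cold\},\qquad(\kappa,\text{backward},t+E_i^\kappa),\ \ \kappa\in\{\rm hot,warm\}.$$

For hot and warm starts, the two tickets of kind $\kappa$ together permit exactly the periods $t+D_i,\dots,t+E_i^\kappa$. This splitting of a sliding window is a standard device [10].

A *state* just before period $t$ records $t$, the previous configuration $c$, the previous integer output $v$, and all tickets, with $t\le r_i\le t+L$. The initial state has $t=1$ and cold forward tickets with $r_i=1$. States with $t=T+1$ are terminal. The other states have two types of moves.

* **(a)** If a backward ticket has $r_i>t$ and its block begins at $t$, we may decrease $r_i$ by one. No time passes.
* **(b)** We operate period $t$ by choosing an arc and a feasible integer output. A turbine that switches must have $r_i=t$, and it takes a new ticket. A turbine with $r_i=t$ that does not switch must hold a forward ticket whose block contains $t+1$, and its $r_i$ becomes $t+1$. The move pays the costs of period $t$, with each start charged according to the kind of its ticket.

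**Proposition 2.** *Each path from the initial state to a terminal state gives a schedule and pays at least its cost. Each schedule with integer outputs arises from a path that pays exactly its cost.*

*Proof.* The block of a backward ticket begins after the period in which the ticket is taken. Hence moves (a) and (b) allow a switch at exactly the times that the ticket permitted when it was taken. The minimum times therefore hold, and no start is charged as warmer than it is. Conversely, after each shut-down, choose a ticket of the true kind that permits the next start. If there is no next start, choose the cold ticket. □

### 3.3 Sharing the Idle Periods

*Proof of Theorem 1.* Call a nonterminal state *active* if $t=r_i$ for some $i$, or if $t$ begins the block of some backward ticket. There are at most $(T+L)(2L+1)^{n-1}$ vectors $(r_1,\dots,r_n)$, and given tickets are active at no more than $2n$ times $t$. So there are $2^{O(n)}W\,TL^{n-1}$ active states.

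The *main network* consists of the active and terminal states. It contains every move (a), since such a move joins two active states.

Now take a move (b) from an active state at time $t$ that ends with configuration $c$ and output $v$. Let $t'$ be the first time in $t+1,\dots,T$ at which the resulting tickets are active, or $T+1$ if there is none. Then $t'\le t+L$. In periods $t+1,\dots,t'-1$, only the output can change. For each output $v'$, create a main arc to the state with time $t'$, configuration $c$, output $v'$, and these tickets.

This arc *calls* node $(t+1,v)$ of an *idle network* $H(t',c,v')$. The idle network has nodes $(\tau,u)$ with $\max\{1,t'-L\}\le\tau\le t'$ and $u\in\{0,\dots,W\}$. It has an arc from $(\tau,u)$ to $(\tau+1,u')$ whenever the self-loop of $c$ allows output $u'$ to follow $u$. Its sink is $(t',v')$.

The formulation has a nonnegative unit flow $f$ on the main network, from the initial state to the terminal states. It also has a nonnegative flow $g^H$ on each idle network $H$, with

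$$g^H(\text{arcs leaving }\nu)-g^H(\text{arcs entering }\nu)=f(\text{main arcs calling }\nu) \tag{5}$$

at every node $\nu$ of $H$ other than the sink. Every arc, apart from the moves (a), operates one period. We define $z$ and $p$ as the flow-weighted sums of these contributions, and we require $\Theta$ to be at least the flow-weighted cost.

Every path in Proposition 2 gives a feasible flow. By Proposition 1, the projection therefore contains ${\rm conv}(\mathcal Q)$.

Conversely, let $(f,g)$ be feasible. All networks are acyclic, so $f$ decomposes into a probability distribution on main paths. By (5), each $g^H$ decomposes into paths to its sink, and the paths from $\nu$ have total weight equal to the flow calling $\nu$. Sample a main path. For each of its calls, sample an idle path from the called node in proportion to its weight. The result is a path of the state network, and every arc is used with probability equal to its flow. Hence the projection lies in ${\rm conv}(\mathcal Q)$.

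The main network has $2^{O(n)}W^3\,TL^{n-1}$ arcs. The idle networks do not record tickets, so together they have $O(2^nW^3\,TL)$ arcs. Since $n\ge2$, the theorem follows. □

## 4 A Matching Lower Bound

An *$m\times1$ unit* has CTs $1,\dots,m$ and the ST $n=m+1$. Every set of turbines other than $\{n\}$ is a configuration. Configurations that differ in one turbine are joined in both directions, and further arcs are allowed. All turbines have min-up time $U$ and min-down time $D$.

Let $N_t$ be the number of online CTs, and let $e_t$ be the status of the ST. The *aggregate vector* of a commitment records, for each period:

* the indicator of each value of $(N_t,e_t)$;
* the numbers of CT starts, CT shut-downs, ST starts, and ST shut-downs.

Let $\mathcal Y$ be the convex hull of the aggregate vectors. It is a linear image of ${\rm conv}(\mathcal Q)$ whenever every commitment can be dispatched, for example when the ramping limits do not bind.

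**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $m\ge2$ and $\varepsilon>0$. Let $\varepsilon L\le U,D\le L$ and $T\ge CL^2$. If $m=2$, assume also that $U\ge D+\varepsilon L$. Then, as $L\to\infty$,*

$${\rm xc}(\mathcal Y)=\Theta(TL^{m})=\Theta(TL^{n-1}),$$

*with implied constants depending only on $m$ and $\varepsilon$.*

The upper bound is Theorem 1. For the lower bound, we must obtain a contribution of order $L^{n+1}$ from every $O(L^2)$ periods. Each turbine will store one number with $\Theta(L)$ possible values. The remaining factor $L$ comes from letting turbine 1 store two numbers in succession.

### 4.1 Timetables

Put $K=2n$. *Slot* $s\ge0$ consists of periods $nKs+1,\dots,nK(s+1)$. The *gate* of turbine $i$ in slot $s$ is period $K(ns+i)$. Put

$$\bar U=\lceil U/(nK)\rceil,\qquad\bar D=\lceil D/(nK)\rceil,\qquad P=\bar U+\bar D.$$

Two gates of one turbine are at least $U$ periods apart exactly when they are at least $\bar U$ slots apart, and likewise for $D$. For an integer $q\ge1$, put $w=4q+2$ and consider the conditions

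$$\min\{\bar U,\bar D\}\ge6mw, \tag{6}$$

$$\bar U\ge\bar D+2w. \tag{7}$$

A *window* of turbine $i$ with *base* $\beta$ consists of its gates in the slots $\beta+2\ell$, for $\ell=0,\dots,2q$. We call $\ell$ the *label* of the gate. The window *spans* slots $\beta,\dots,\beta+4q$.

A *timetable* has rounds $0,\dots,R$. Each round gives each turbine a start window followed by a shut-down window, except that the ST has none in round $R$. We list the CT start windows by round and then by turbine, and denote their bases by $\beta_1,\beta_2,\dots$.

Two turbines *meet* in a set of rounds if they can be named $i$ and $j$, with $i$ a CT, so that the following holds. For every integer $d\in[-4q,4q]$, these rounds contain a start window of $i$ and a window of $j$ whose bases differ by $d$. The window of $j$ must be a start window if $j$ is the ST, and a shut-down window otherwise.

**Proposition 3.** *Assume (6). If $m=2$, assume also (7). There is a timetable occupying $O(L^2)$ periods, with an absolute implied constant, that has these properties.*

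* **(T1)** *For each turbine, a shut-down base exceeds the preceding start base by $\bar U$. The next start base exceeds that shut-down base by $\bar D$ or $\bar D+1$.*
* **(T2)** *$\beta_{j+1}\ge\beta_j+2w$ for all $j$.*
* **(T3)** *If every turbine switches once in each of its windows and nowhere else, then some CT is online whenever the ST is online.*
* **(T4)** *Rounds $1,\dots,R-1$ split into a first part, $q$ middle rounds, and a last part. Every two turbines meet in the first part and in the last part.*
* **(T5)** *If $m\ge3$ and (7) holds, then in the situation of (T3) the unit stays online from its first start to its last shut-down.*

The construction lets the turbines drift past one another by at most one slot per round. It is given in Appendix A.

### 4.2 A Face That Stores Numbers

Place $B=\lfloor T/(CL^2)\rfloor$ copies of the timetable one after another, separated by $P$ empty slots. They fit into the horizon if $C$ is large enough. We continue the numbering of CT windows across the copies, so (T2) still holds.

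A *labelling* selects one gate in every window, at which the owner of the window switches. It is *regular* if, in each copy:

* the labels of each turbine are nondecreasing in time;
* all labels are $0$ in round $0$ and $2q$ in round $R$;
* each turbine $i\ge2$ has a constant label $x_i$ in rounds $1,\dots,R-1$;
* turbine 1 has a constant label $x_1$ in the first part and a constant label $x_0$ in the last part.

**Proposition 4.** *Regular labellings are commitments. The convex hull $F$ of their aggregate vectors is a face of $\mathcal Y$.*

*Proof.* By (T1), consecutive switches of a turbine in one copy, with labels $\ell$ and $\ell'$, are $M+\delta+2(\ell'-\ell)$ slots apart. Here $M$ is the relevant one of $\bar U,\bar D$, and $\delta\in\{0,1\}$. So they respect the minimum time exactly when $\ell'\ge\ell$. Different turbines have different gates, so at most one turbine switches in any period. Together with (T3), this proves the first claim.

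For the second claim, we pass to faces in four steps. Care is needed because the aggregate vector does not show which CT switches.

*Step 1.* Set the number of CT starts to zero in every period outside the CT start windows. Do the same for the other three types of switch. Fix the ST status after each ST window, so that each ST window contains exactly one switch.

*Step 2.* By induction on $j$, we force exactly one switch in the $j$th CT start window and in the $j$th CT shut-down window.

The $4q+3$ slots $\beta_j+4q+1,\dots,\beta_j+2w-1$ are not all spanned by CT shut-down windows. Indeed, each such window spans $4q+1$ slots, and by (T2) no two spans are adjacent. Take a period $t$ in a slot that is not spanned. It precedes start window $j+1$ and shut-down window $j$. By induction, the number $h$ of CT shut-downs up to $t$ is therefore constant on the current face. The condition $N_t=j-h$ defines a face, and it forces exactly one start in window $j$.

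A start in slot $\beta_j+2w$ or later and a shut-down in slot $\beta_j+\bar U+4q$ or earlier are less than $nK(\bar U-1)<U$ periods apart. So every CT run that ends in or before shut-down window $j$ began in one of the first $j$ start windows. There are at most $j$ such runs. Thus shut-down window $j$ contains at most one switch, and requiring equality defines a face.

*Step 3.* Every window now has a label, and the indicators of its labels are coordinates of $\mathcal Y$. In any commitment, the $j$th CT shut-down comes at least $U$ periods after the $j$th CT start. The $(j+m)$th CT start comes at least $D$ periods after the $j$th CT shut-down, because at least $j$ of the first $j+m$ starts are restarts. In both cases the two windows have the same owner. By the first paragraph of the proof, the labels of each turbine's windows are nondecreasing within each copy.

*Step 4.* The remaining conditions of regularity make the valid inequalities $\ell\le\ell'$, $\ell\ge0$, or $\ell\le2q$ tight. The resulting face is $F$. □

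We call a function of a regular labelling *affine* if it is an affine function of the aggregate vector. Every function of one label is affine.

**Proposition 5.** *Fix a copy. For distinct $i,j\in\{0,\dots,n\}$ with $\{i,j\}\ne\{0,1\}$, every function of $(x_i,x_j)$ is affine.*

*Proof.* We treat $i,j\ge1$ using the first part of the timetable. For $x_0$, the same argument applies to turbine 1 in the last part.

Name the two turbines as in the definition of meeting, and fix labels $a$ and $b$. By (T4), we can choose their windows so that gate $a$ of $i$ and gate $b$ of $j$ lie in the same slot. Let $t$ be this gate of $i$. The only possible switch in period $t$ is one CT start, and it occurs exactly when $x_i=a$. Therefore

$$[x_i=a]\,N_{t-1}=\binom{N_t}{2}-\binom{N_{t-1}}{2},\qquad[x_i=a]\,e_{t-1}=N_te_t-N_{t-1}e_{t-1}.$$

Both right-hand sides are affine.

If $j$ is the ST, then $e_{t-1}=[x_j<b]$. If $j$ is a CT and $x_i=a$, then $N_{t-1}$ is a constant minus $[x_j<b]$ when $j>i$, and a constant minus $[x_j\le b]$ when $j<i$. As $b$ varies, these threshold functions and the constant function span all functions of $x_j$. Varying $a$ completes the proof. □

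### 4.3 Valid Inequalities

Fix a copy. A *test* consists of $a\in\{1,\dots,q\}$, $b\in\{q+1,\dots,2q\}$, and sets $S_2,\dots,S_n\subseteq\{1,\dots,q\}$. Define

$$v_0=[x_0>b],\qquad v_1=[x_1<a],\qquad v_i=[x_i\in S_i]\ \ (i\ge2),\qquad V=\sum_{i=0}^n v_i.$$

Our starting point is the clique inequality [17]

$$\tfrac12(V-1)(V-2)=1-V+\sum_{i<j}v_iv_j\ge0. \tag{8}$$

By Proposition 5, every term is affine except possibly $v_0v_1$. We replace this term using the middle rounds.

Denote the start labels of turbine 1 in the middle rounds, in time order, by $\mu_q,\mu_{q-1},\dots,\mu_1$. Call a regular labelling *canonical* if $x_1\le q<x_0$ and, for every $k$,

$$\mu_k=\begin{cases}x_1,&k>x_1,\\ x_0,&k\le x_1.\end{cases}$$

This sequence is nondecreasing in time. So a canonical labelling exists for every $(x_0,\dots,x_n)\in\{0,\dots,2q\}^{n+1}$ with $x_1\le q<x_0$.

**Proposition 6.** *For every test there is an affine function that is nonnegative on $F$ and equals $\frac12(V-1)(V-2)$ at every canonical labelling.*

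*Proof.* In (8), replace $v_0v_1$ by the affine function

$$\psi=\big([\mu_a\ge a]-[x_1\ge a]\big)+\big([x_0>b]-[\mu_a>b]\big).$$

Both differences are nonnegative, since $x_1\le\mu_a\le x_0$. If $v_0v_1=1$, then $\psi=1+[\mu_a\ge a]-[\mu_a>b]\ge1$. Thus $\psi\ge v_0v_1$ for every regular labelling, which proves validity.

Now take a canonical labelling. If $x_1<a$, then $\mu_a=x_1$ and $\psi=v_0$. If $x_1\ge a$, then $\mu_a=x_0$ and $\psi=0$. In both cases $\psi=v_0v_1$. □

### 4.4 Counting Rectangles

A *rectangle* in a matrix is a product of a set of rows and a set of columns. We use the following consequence of the theorem of Yannakakis [20]. Let the rows be points of a polytope $F$, let the columns be affine functions that are nonnegative on $F$, and let the entries be their values. Then the positive entries can be covered by ${\rm xc}(F)+1$ rectangles that contain no zero.

Let $\mathbf M$ have a row for each $x$ with $x_0\in\{q+1,\dots,2q\}$ and $x_1,\dots,x_n\in\{1,\dots,q\}$. It has a column for each test, and its entries are $\frac12(V-1)(V-2)$.

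**Proposition 7.** *At least $q^{m+2}/2^m$ rectangles without zeros are needed to cover the positive entries of $\mathbf M$.*

The induction step below adapts the argument of Kaibel and Weltge [12]. The base case handles the two labels of turbine 1.

*Proof.* Call an entry *marked* if $x_0=b$, $x_1=a$, and $x_i\notin S_i$ for all $i\ge2$. Marked entries have $V=0$, so they are positive. There are $q^2(q2^{q-1})^m$ of them. It suffices to show that a rectangle avoiding $V\in\{1,2\}$ contains at most $2^{qm}$ marked entries. We use induction on the number $m\ge0$ of set coordinates.

Let $m=0$, and suppose that the rectangle contains marked entries in distinct rows $x$ and $x'$. The values of $V$ at the two cross entries sum to $[x_0\ne x_0']+[x_1\ne x_1']\in\{1,2\}$. So one of them is $1$ or $2$, a contradiction.

Let $m\ge1$. Write the rows as $(\xi,x)$ and the columns as $(\alpha,S)$, separating the last coordinate. For $Z\subseteq\{1,\dots,q\}$, form a rectangle $\Gamma_Z$ with one fewer coordinate:

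* its rows are the $\xi$ for which the given rectangle has a row $(\xi,x)$ with $x\notin Z$;
* its columns are the $\alpha$ for which the given rectangle has a column $(\alpha,S)$ with $S\subseteq Z$.

Such $x$ and $S$ contribute zero to $V$, so $\Gamma_Z$ also avoids $V\in\{1,2\}$.

Fix a marked pair $(\xi,\alpha)$. Let $X$ and $\mathcal S$ consist of the last coordinates that extend $\xi$ and $\alpha$ in the given rectangle. Every $S\in\mathcal S$ is disjoint from $X$, since otherwise $V=1$ would occur. Hence the map

$$(x,S)\mapsto Z=S\cup(X\setminus\{x\})$$

is injective on $X\times\mathcal S$, and $(\xi,\alpha)\in\Gamma_Z$ for each image $Z$. Summing over $(\xi,\alpha)$ shows that the given rectangle has no more marked entries than all the $\Gamma_Z$ together. By induction, these have at most $2^q\cdot2^{q(m-1)}$. □

*Proof of Theorem 2.* Choose the largest $q$ that satisfies (6), and also (7) if $U\ge D+\varepsilon L$. Then $q=\Theta(L)$.

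Call a canonical labelling of a copy *neutral* if $x_0=q+1$ and $x_1=\dots=x_n=0$. It has $V=1$ for every test, so all functions from Proposition 6 for that copy vanish on it.

For each copy and each row of $\mathbf M$, take a point of $F$ that is canonical with these labels in that copy and neutral in all others. As columns, take the functions from Proposition 6 for all copies and tests. The resulting matrix is block diagonal, with $B$ blocks equal to $\mathbf M$. A rectangle without zeros meets at most one block. Therefore

$${\rm xc}(\mathcal Y)\ge{\rm xc}(F)\ge\Big\lfloor\frac{T}{CL^2}\Big\rfloor\frac{q^{m+2}}{2^m}-1=\Omega(TL^m).\qquad\square$$

## 5 Outputs and Prices

When energy is the only product, a unit enters the convexified market problem only through its outputs and its cost [11]. Let $\mathcal R$ be the projection of ${\rm conv}(\mathcal Q)$ onto $(p_1,\dots,p_T,\Theta)$. One might hope that $\mathcal R$ has a much smaller formulation. In general it does not.

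**Theorem 3.** *For each $m\ge3$, there are time-invariant integer output, ramping, and cost data for the $m\times1$ unit, depending only on $m$ and treating all CTs identically, with the following property. Under the assumptions of Theorem 2, and with $U\ge D+\varepsilon L$,*

$${\rm xc}(\mathcal R)=\Theta(TL^m).$$

*Proof.* By Theorem 1 and the bound on ${\rm xc}(F)$, it suffices to find a face of $\mathcal R$ that maps affinely onto $F$.

*Data.* Number the pairs $(N,e)$ with $N\ge1$ as $c=1,\dots,2m$. Each has output range $[1,W]$, where $W=20m+1$. The offline configuration and all switches cost nothing. At integers, put $\phi_c(p)=p^2+\eta_c(p)$, where

$$\eta_c(10j)=[c=j],\qquad\eta_c(10j+1)=[c\ne j]\qquad(j=1,\dots,2m),$$

and $\eta_c=0$ elsewhere. Interpolate linearly. Since $\eta_c\in\{0,1\}$, the function $\phi_c$ is increasing and convex.

Self-loops and arcs incident with $\emptyset$ have ramping limits $W$. On any other arc, $({\rm RU},{\rm RD})$ is $(2,1)$ if the arc only starts turbines, $(1,2)$ if it only shuts turbines down, and $(1,1)$ otherwise.

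*Prices.* By (T5) and the fixed labels in rounds $0$ and $R$, all regular labellings are offline in the same set $O$ of periods. The complement of $O$ is a union of *segments* $hK,\dots,hK+K-1$, each of length $K=2m+2$. We choose prices $\lambda_t$ as follows. The last column lists all minimizers of cost minus revenue in that period.

| Period | $\lambda_t$ | Minimizers |
|---|---|---|
| in $O$ | $0$ | offline |
| first of a segment, in a shut-down window | $2$ | any $c$, with $p_t=1$ |
| first of a segment, otherwise | $10$ | any $c$, with $p_t=5$ |
| $hK+j$, for $1\le j\le2m$ | $20j+1$ | any $c$, with $p_t=10j+[c=j]$ |
| last of a segment | $6$ | any $c$, with $p_t=3$ |

The function $\Theta-\sum_t\lambda_tp_t$ is at least the sum of these one-period minima. Equality defines a face of $\mathcal R$, generated by the schedules that follow the table.

*The face.* Within a segment, consecutive outputs differ by more than $2$. The configuration is therefore constant on the segment, and its indicators $[c=j]=p_{hK+j}-10j$ are affine in $p$.

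Between adjacent segments, the output either falls by $2$, which allows only shut-downs, or rises by $2$, which allows only starts. Entering $O$ involves only shut-downs, and leaving $O$ involves only starts. Thus the direction of switching in every period is known in advance. The four switch counts are then affine in the configuration indicators, so the whole aggregate vector is affine in $p$.

This affine map sends the face into $\mathcal Y$. Every regular labelling is feasible with the outputs in the table, so the image contains $F$. Since $F$ is a face of $\mathcal Y$, its preimage is a face of $\mathcal R$ that maps onto $F$. □

**Corollary 1.**

1. *There is an absolute constant $\gamma>0$ such that, for large $L$, every exact semidefinite formulation of $\mathcal Y$ in Theorem 2, or of $\mathcal R$ in Theorem 3, has matrix order at least $L^{\gamma n}$.*
2. *When $m$ is part of the input, maximizing the profit of one $m\times1$ unit against given rational prices is NP-hard. This holds with identical CTs, described by $2m+1$ aggregate configurations, and with time-invariant, polynomially bounded integer unit data.*

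*Proof.* For part 1, take the last $\lfloor\log_2q\rfloor$ binary digits of each of $x_1,\dots,x_n$ in one copy. These $\nu=n\lfloor\log_2q\rfloor$ bits take all values, and their pairwise products are affine by Proposition 5. Setting suitable products to zero shows that the stable set polytope of any graph on $\nu$ vertices is an affine image of a face of $F$.

Pelleriti and Pokutta [18, Main Theorem 4] prove that, for every large $\nu$, some such polytope requires semidefinite formulations of order $\exp(\Omega(\nu))$. Passing to faces of polyhedra and to affine images does not increase this order. Since $q=\Theta(L)$, part 1 follows.

For part 2, use the data of Theorem 3 with $q=1$, $D=36m\,nK$, $U=2D$, and one copy. Then (6) and (7) hold, and $T$ is polynomial in $m$. Given a graph on $\{1,\dots,n\}$, the size of the cut defined by $\{i:x_i=0\}$ is affine by Proposition 5. So the maximum cut problem is a linear optimization problem over the face of $\mathcal R$ constructed above.

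That face is reached by minimizing polynomially many explicit linear functions in succession. On schedules with integer outputs and exact cost, these functions and the cut size have polynomially bounded integer values. Geometrically decreasing weights of polynomial encoding length therefore combine them into one objective. Only the first function contains $\Theta$, so the combined objective has the form $\Theta-\sum_t\lambda'_tp_t$, up to a constant. □

## 6 Conclusions

We gave a convex hull formulation of size $O(TL^{n-1})$ for the edge-based model with fixed $n$ and fixed integer output data. We proved that this order is optimal for the units and horizons of Theorem 2. For these units, no choice of additional inequalities or variables yields the convex hull at the $O(T)$ size of the strengthened formulation in [6], and aggregating identical CTs does not lower the order.

The bounds are asymptotic, and our constants give no useful lower bound for a day-ahead horizon. We have not determined the optimal size for $T<CL^2$, for the $1\times1$ unit, or for the $2\times1$ unit without the assumption $U\ge D+\varepsilon L$.

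## Appendix A Proof of Proposition 3

A *position* is an integer vector $(s_1,\dots,s_m,\sigma)$. Extend it by $s_{i+m}=s_i+P$, where indices that agree modulo $m$ refer to the same CT. Its *gaps* are $g_i=s_{i+1}-s_i$. Any $m$ consecutive gaps sum to $P$.

We choose a position for each round $r$. In that round, CT $i$ has start base $rP+s_i$, and the ST has start base $rP+\sigma$. The shut-down bases are larger by $\bar U$. From one round to the next, every coordinate will increase by $0$ or $1$. This gives (T1).

### A.1 Safe Regions

For $1\le h<k\le2m$, let $\Omega(h,k)$ be the set of positions with

$$g_i\ge2w\ \text{ for all }i,\qquad g_i\le\bar U-w\ \text{ for }h\le i<k,\qquad s_h+w\le\sigma\le s_k-w.$$

We claim that (T2) and (T3) hold if every round uses a position from some such region. Property (T2) follows from the first condition, since coordinates never decrease.

For (T3), fix a round $r<R$. For $1\le i\le2m$, the $i$th CT run of rounds $r$ and $r+1$ has base $rP+s_i$ or $rP+s_i+1$. Whatever its labels are, it covers all slots in

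$$rP+[s_i+w,\ s_i+\bar U-1]. \tag{9}$$

For $i=h,\dots,k$, these intervals together cover $rP+[s_h+w,\ s_k+\bar U-1]$. The ST run of round $r$ lies within the slots $rP+[\sigma,\ \sigma+\bar U+4q]$, so it is covered.

### A.2 Moving within a Region

We use a standard property of difference constraints (see [15] on L-convex sets). Let $\pi$ and $\pi'$ lie in one region. Add a constant to all coordinates of $\pi'$ so that the smallest coordinate of $\pi'-\pi$ is zero. Then follow the coordinatewise minima

$$\min\{\pi+j\mathbf 1,\ \pi'\},\qquad j=0,1,2,\dots$$

In each step, every coordinate increases by $0$ or $1$. Every inequality $\pi_a-\pi_b\le d$ that holds at both ends holds throughout, so the path stays in the region. All coordinates of a position in a region lie between $s_1$ and $s_1+2P$. Hence the path reaches $\pi'$ within $4P$ steps.

### A.3 The Positions to Be Visited

We list positions, up to a common shift of all coordinates, in *sweeps*. For $i=2,\dots,m+1$ in turn, list the following.

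*The ST sweep at $i$.* If $m\ge3$, take $g_{i-1}=g_i=\lfloor\bar U/2\rfloor$. Split the remaining length, which is $\bar D$ or $\bar D+1$, into $m-2$ gaps of size at least $3w$. If $m=2$, take the gaps $\lfloor P/2\rfloor$ and $\lceil P/2\rceil$, which are at most $\bar U-w$ by (7).

Let $\sigma$ run from $s_i-w$ to $s_i+w$. These positions lie in $\Omega(i-1,i+1)$. The first also lies in $\Omega(i-1,i)$, and the last also lies in $\Omega(i,i+1)$.

*The CT sweeps at $i$, for $m\ge3$.* For each $j=i+2,\dots,i+m-1$, use (6) to choose gaps of size at least $3w$ with

$$g_i=\lfloor\bar U/2\rfloor,\qquad g_{i+1}+\dots+g_{j-1}=\lceil\bar U/2\rceil,\qquad g_j+\dots+g_{i+m-1}=\bar D.$$

Put $\sigma=s_i+w$. Keeping the other turbines fixed, let $s_j$ run from $s_i+\bar U-w$ to $s_i+\bar U+w$. All gaps remain at least $2w$, and $g_i$ does not change. So these positions lie in $\Omega(i,i+1)$. Every pair of CTs occurs in some sweep, because one of its two cyclic distances is at least $2$.

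*The CT sweep for $m=2$.* This sweep is listed only for $i=2$. Put $\sigma=s_2+w$, and move $s_3$ so that $g_2$ runs from $\bar D-w$ to $\bar D+w$. By (7), these positions lie in $\Omega(2,3)$. The difference $s_4-(s_3+\bar U)$ takes every integer value in $[-w,w]$.

In the resulting list, any two consecutive positions lie in a common region.

### A.4 Assembling the Timetable

Round $0$ uses the first listed position, shifted so that $s_1=0$. The first part visits the list in order, moving as in A.2 and staying at each listed position for two rounds. The $q$ middle rounds stay at the last position. The last part visits the list in reverse order in the same way. Round $R$ repeats the position of round $R-1$.

The windows compared in a sweep have indices at most $2m$. Since each listed position is held for two rounds, the differences in the sweeps are attained by actual window bases. This proves (T4).

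There are at most $m^2$ sweeps in each part. Each takes $O(w)$ rounds, and moving to the next takes at most $4P$ rounds. Thus $R=O(m^2P)$. The timetable occupies $O(m^2P^2)$ slots, or $O(n^4P^2)$ periods. By (6), $P\le2L/n^2$, so this is $O(L^2)$.

Finally, suppose that $m\ge3$ and (7) holds. Every gap of every listed position is at most

$$\max\{\lceil\bar U/2\rceil+w,\ \bar D+w\}\le\bar U-w.$$

By A.2, the same bound holds in all rounds. Consecutive intervals (9) then leave no slot uncovered between them, which proves (T5). □
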